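# Mean eigenvalue density of irregular sparse random graphs down to the level spacing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The field theory of random graphs with prescribed degrees expresses the mean eigenvalue density through a Hammerstein equation at real energy. Local convergence justifies this only at a fixed distance $\eta$ from the real axis. We prove that the saddle point controls the averaged resolvent down to the level spacing $\eta\sim1/N$, outside a closed set of energies of Lebesgue measure zero. We treat uniform simple graphs with fixed proportions of bounded degrees and a giant component, allowing leaves, vertices of degree two and a bounded independent potential. Regular graphs with constant potential are left out. We also treat Erdős–Rényi graphs of every fixed mean degree $c>1$. For prescribed degrees we obtain a $1/N$ expansion to all orders, with a nonperturbative error $O(\eta^{-1}e^{-\kappa N\eta})$. In both models, at almost every energy, the expected eigenvalue counting function equals its saddle point value up to $O(\log N)$. Nothing is assumed about localization. All results concern ensemble averages.

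## 1 Introduction

Replica and supersymmetry methods [2, 3] describe the spectrum of a sparse random $N\times N$ matrix $H$ through the averaged resolvent
$$R_N(z)=\frac1N\,\mathbb E\operatorname{Tr}G,\qquad G=(H-z)^{-1},$$
where $z=\lambda+i\eta$ lies in the upper half-plane $\mathbb H$. Akara-pipattana and Evnin [1] extended this approach to graphs in which a fraction $x_d$ of the vertices has degree $d$. Put $X(y)=\sum x_dy^d$ and $c=X'(1)$. Up to normalization and complex conjugation, their saddle point is
$$g(\rho)=1-\frac1c\int_0^\infty\!\sqrt{\frac{\rho}{\rho'}}\,J_1(2\sqrt{\rho\rho'})\,e^{iz\rho'}X'(g(\rho'))\,d\rho',\qquad R(z)=i\int_0^\infty e^{iz\rho}X(g(\rho))\,d\rho.\tag{1}$$
They solve it at real $z$, and note that they cannot exclude other dominant saddle points.

At fixed $\eta>0$, the convergence $R_N\to R$ is known [4]. A fixed $\eta$, however, averages over order $N$ eigenvalues, while the field theory is meant to resolve the spacing between them. Such resolution has been reached for regular graphs [5–7] and for Erdős–Rényi graphs of growing degree [8, 9], where the limiting Green function is deterministic. For irregular graphs of fixed mean degree it is random. The limiting spectrum can then have a dense set of atoms [10], and in disordered models localized and extended states can coexist [11]. Our goal is to justify the saddle point in this setting, for two models.

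**(A)** Fix finitely many degrees $d\ge1$ and rational proportions $x_d>0$. Put $\hat x_d=dx_d/c$ and assume $K=\sum\hat x_d(d-1)>1$. Let $A$ be the adjacency matrix of a uniform simple graph with $N_d=x_dN$ vertices of degree $d$, for admissible $N$. Let $H=A+\operatorname{diag}(v_k)$, where the $v_k$ are bounded, real, independent of each other and of the graph, and have a law depending only on the degree. We exclude the case of a single degree with constant potential. Adjacency matrices, Laplacians (up to sign) and Anderson models are included.

**(B)** $H$ is the adjacency matrix of the Erdős–Rényi graph $G(N,c/N)$ with $c>1$. Here $x_d=e^{-c}c^d/d!$, $\hat x_d=dx_d/c$ and $v=0$.

Let $Y(z)$ be the root Green function of the Galton–Watson tree in which a vertex has $d-1$ children with probability $\hat x_d$. With independent copies $Y_j$, and $v$ a potential of degree $d$,
$$Y\overset{\rm law}=\frac{-1}{z-v+Y_1+\dots+Y_{d-1}}\quad(d\sim\hat x),\qquad G_o:=\frac{-1}{z-v+Y_1+\dots+Y_d}\quad(d\sim x).\tag{2}$$
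Set $R=\mathbb EG_o$, the Stieltjes transform of the limiting spectral measure $\mu$. For $v=0$, the function $g(\rho)=\mathbb Ee^{i\rho Y}$ and this $R$ satisfy (1), by the identity $e^{-i\rho/w}=1-\int_0^\infty\sqrt{\rho/\rho'}J_1(2\sqrt{\rho\rho'})e^{iw\rho'}d\rho'$.

**Theorem 1.** *In each model there is an open set $\mathcal O\subset\mathbb R$ whose complement has Lebesgue measure zero, with the following property. For every compact $J\subset\mathcal O$ there are $C,\kappa,\eta_0>0$ such that, for large $N$, $\lambda\in J$ and $0<\eta\le\eta_0$,*
$$\Big|\frac1{R_N(z)+i}-\frac1{R(z)+i}\Big|\le\frac C{N\eta}.\tag{3}$$
*Moreover, for every $f$ holomorphic on $\mathbb H$ with $|f(w)|\le1$ for $|w|\le2/\eta$,*
$$\Delta_N(z,f):=\frac1N\sum_k\mathbb Ef(G_{kk})-\mathbb Ef(G_o)\qquad\text{satisfies}\qquad|\Delta_N|\le C\big(N^{-1}+e^{-\kappa N\eta}\big).\tag{4}$$
*In model (A) there are $N$-independent coefficients with $|\Lambda_j(z,f)|\le C_j$ such that, for every $k$,*
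$$\Big|\Delta_N-\sum_{j=1}^{k-1}\Lambda_jN^{-j}\Big|\le C_k\big(N^{-k}+e^{-\kappa N\eta}\big).\tag{5}$$

The choice $f(w)=\eta w/2$ gives the expansion of $R_N$. Everything missed by perturbation theory around (1), whether or not it comes from other saddle points, is thus bounded by the exponential term.

**Corollary 2.** *For almost every $\lambda$ the following hold, with $p(\lambda)=\pi^{-1}\operatorname{Im}R(\lambda+i0)$ and constants depending on $\lambda$.*

(a) *$|R_N(z)-R(z)|\le C/(N\eta)$ for $0<\eta\le\eta_0$.*

(b) *The expected number of eigenvalues in $[\lambda,\lambda+\eta]$ is $O(1)$ for $\eta=1/N$. It is $N\eta\,(p(\lambda)+o(1))$ whenever $\eta\to0$ and $N\eta\to\infty$.*

(c) *The expected number of eigenvalues in $(-\infty,\lambda]$ is $N\mu((-\infty,\lambda])+O(\log N)$.*

(d) *In model (A) with identically distributed potentials having a $C^2$ density, $R_N(\lambda+i0)\to R(\lambda+i0)$.*

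We use only observables that are holomorphic in the resolvent, which is why localization plays no role. Section 2 derives exact Schwinger–Dyson relations for them. Section 3 shows that the saddle point remains nondegenerate up to the real axis. In section 4 we iterate the relations of order $N$ times. The remainder is exponentially small far from the real axis and bounded near it, so the maximum principle controls it at height $1/N$. Section 5 treats model (B), section 6 proves the corollary, and section 7 discusses related work and limitations.

## 2 Half-edge representation

Sections 2–4 concern model (A).

**Legs.** Give each vertex of degree $d$ a set of $d$ labelled half-edges. A *state* $s=(\mathbf n,r)$ consists of vertex counts $n_d\le N_d$ and an integer $r\ge0$ with $\sum dn_d-r$ even. Choose uniformly an ordered list of $r$ distinct half-edges, called *legs*, and pair the other half-edges uniformly. Assign potentials according to the nominal degrees.

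Let $\Gamma_{ab}$ be the resolvent entry of this graph between the vertices carrying legs $a$ and $b$. Let $\mathcal P$ be the partition of the legs according to their vertices. Define
$$\langle F\rangle_s=\mathbb E\big[F(\Gamma,\mathcal P)\,\mathbf 1_{\rm simple}\big],\qquad|s|=1+r+\sum_d(N_d-n_d).$$
The legs are exchangeable. We only use states with $|s|\le\epsilon N$ for a small $\epsilon$. The state $s_0=((N_d),0)$, conditioned on simplicity, is model (A), and $\langle1\rangle_{s_0}$ is bounded below [12].

**Observables.** Let $\mathcal S_r$ be the set of complex symmetric $r\times r$ matrices with positive definite imaginary part. Then $\Gamma\in\overline{\mathcal S}_r$. An *observable* is a function $F(\Gamma,\mathcal P)$ that is bounded and continuous on $\overline{\mathcal S}_r$ and holomorphic inside. We use the supremum norm. The composition of an observable with a holomorphic map into $\overline{\mathcal S}_r$ is holomorphic, as one sees by adding $i\varepsilon$ to the argument.

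Let $Q_a$ be the following operation. Set the off-diagonal entries of row and column $a$ to zero, make $a$ a singleton of $\mathcal P$, replace $\Gamma_{aa}$ by an independent copy of $Y$, and average over that copy. The $Q_a$ are commuting contractive projections. An observable has *order $n$* if it depends only on $n$ legs, called active, and $Q_aF=0$ for each of them. Order zero means constant.

Suppose $F$ is killed by $Q_a$ for $n$ legs and depends on only $k$ further legs. Expand $\prod_b(Q_b+(1-Q_b))$ over these $k$ legs. This is Hoeffding's decomposition. It splits $F$ into observables of orders $n,\dots,n+k$ and total norm at most $3^k\|F\|$.

**Deleting a vertex.** Suppose a vertex $o$ of degree $d$ carries exactly the set $B$ of legs and has no loop. Deleting it turns the partners of its other $d-|B|$ half-edges into new legs. The result is uniformly distributed in its state. The old graph is simple exactly when the new graph is simple and the new legs lie at distinct vertices.

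Let $\Gamma$ be the new matrix and $\xi$ the indicator vector of the new legs. The old resolvent entries are
$$G_{oo}=\frac{-1}{z-v+\xi^T\Gamma\xi},\qquad G_{ob}=-G_{oo}(\Gamma\xi)_b,\qquad G_{ab}=\Gamma_{ab}+G_{oo}(\Gamma\xi)_a(\Gamma\xi)_b.\tag{6}$$
These formulas preserve nonnegative imaginary part, since they amount to bordering $\Gamma^{-1}$ with $v-z$ and $\xi$ and then inverting. Define $V_{d,B}F$ by substituting (6) and the old partition into $F$, multiplying by the indicator that the new legs lie at distinct vertices, and averaging over $v$. This operator is a contraction. It commutes with $Q_a$ for old legs $a\notin B$.

Put $s_d=(\mathbf n-e_d,r+d)$ and $s^+=(\mathbf n,r+2)$. Deleting a fixed vertex of degree $d$, or the vertex carrying leg $a$, gives respectively
$$\langle F\rangle_s=\langle V_{d,\emptyset}F\rangle_{s_d}+\cdots,\qquad\langle F\rangle_{s^+}=\sum_d\hat x_d\langle V_{d,\{a\}}F\rangle_{s_d}+\cdots.\tag{7}$$
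The dots are finite combinations of terms $\langle V_{d,B}F\rangle_{s'}$ whose coefficients have total modulus $O(|s|/N)$. Indeed, an additional leg or a loop at the vertex has probability $O(|s|/N)$, and the degree at leg $a$ has law $\hat x+O(|s|/N)$. The coefficients do not depend on $z$ or $F$. For fixed $r$ and $N_d-n_d$, they are rational functions of $N$.

**The linearization.** Write $\Gamma=(y,\psi,\Gamma')$, where $y=\Gamma_{11}$, $\psi$ is the rest of the first column and $\Gamma'$ is the remaining block. The group $SL_2(\mathbb R)$ acts on $\mathcal S_n$, as a subgroup of the symplectic group, by
$$\gamma\Gamma=\Big(\frac{\gamma_{11}y+\gamma_{12}}{j},\ \frac\psi j,\ \Gamma'-\frac{\gamma_{21}}j\psi\psi^T\Big),\qquad j=\gamma_{21}y+\gamma_{22}.$$
Put $\pi(\gamma)F=F\circ\gamma$. The matrix $\gamma_w=\left(\begin{smallmatrix}0&-1\\1&w\end{smallmatrix}\right)$ attaches one vertex to leg 1, and it also acts for $w\in\mathbb H$. Define
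$$L_z=\sum_{d\ge2}\hat x_d(d-1)\,\mathbb E\,\pi(\gamma_{z-v+Y_1+\dots+Y_{d-2}}).$$
We regard $L_z$ as an operator on the $\ell^\infty$ direct sum of the spaces $H^\infty(\mathcal S_n)$ of bounded holomorphic functions, $n\ge1$. Norm bounds are therefore uniform in $n$. The map $z\mapsto L_z$ is bounded and pointwise holomorphic, hence holomorphic in norm.

Let $\Sigma(h)=\{|\operatorname{Re}z|<1,\ \operatorname{Im}z>h\}$. The next statement is proved in section 3.

**Proposition 3.** *There is an open set $\mathcal O\subset\mathbb R$ of full measure with the following property. For each $\lambda_0\in\mathcal O$, the inverse $(1-L_z)^{-1}$ exists and is uniformly bounded on a connected open set $\Omega\subset\mathbb H$ that contains some $\Sigma(h)$ and all points of $\mathbb H$ near $\lambda_0$. This inverse is a norm limit of polynomials in averages of operators $\pi(\gamma_w)$ with $\operatorname{Im}w\ge\operatorname{Im}z$.*

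**Lemma 4.** *Let $z\in\Omega$ and let $F$ have order $n\ge1$. Then $\langle F\rangle_s$ is a finite sum of terms $\langle F'\rangle_{s'}$ with $|s'|\le|s|+C$, of two kinds:*

- *raising terms, of orders at least $n+1$ and total norm at most $C\|F\|$;*
- *small terms, of orders at least $n-C$ and total norm at most $C\|F\|\,|s|/N$.*

*The constant does not depend on $n,s,N,z$. Each $F'$ is obtained from $F$ by an $N$-independent linear map, holomorphic in $z$. In a small term it is also multiplied by a rational function of $N$ that vanishes at infinity.*

*Proof.* Write $\equiv$ for equality up to raising and small terms. After Hoeffding's decomposition in the new legs, the dots in (7) are small.

Decompose the main terms in the same way. If $Q$ acts on all new legs, then $\Gamma\xi$ vanishes on the old ones. If it acts on all but one, then (6) reduces to some $\gamma_w$ on the remaining leg. In both cases the distinctness indicator equals 1. Thus (7), with $a$ an inactive leg of $s^+$, gives
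$$\langle F\rangle_s\equiv\langle F\rangle_{s_d},\qquad\langle F\rangle_{s^+}\equiv\langle F\rangle_s.\tag{8}$$

Now take $a=1$, an active leg. Let $Z$ be the operator that makes leg 1 a singleton. Define $F_d$ like $Q_1F$, but with $Y$ conditioned on root degree $d$. It has order $n-1$, and $\sum\hat x_dF_d=Q_1F=0$. Relabelling a remaining new leg as 1 and using (8), we get
$$\langle F\rangle_s\equiv\sum_d\hat x_d\langle F_d\rangle_{s_d}+\langle(1-Q_1)L_zZF\rangle_s.$$
The $F_d$ appear in different states, so they do not cancel yet. The first relation in (7), taken to one more order, gives
$$\langle F_d\rangle_s\equiv\langle F_d\rangle_{s_d}+d\,\langle(M_d-1)F_d\rangle_s,\qquad M_d=\mathbb E\,\pi(\gamma_{z-v+Y_1+\dots+Y_{d-1}}).$$
Combining the last two relations, we find for every $F$ of order $n$
$$\langle\mathcal TF\rangle_s\equiv0,\qquad\mathcal T=1-(1-Q_1)L_zZ+W,\qquad WF=\sum_d\hat x_d\,d\,(M_d-1)F_d.$$

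It remains to find a bounded right inverse of $\mathcal T$. Put
$$S=(1-L_zZ)^{-1}=1-Z+Z(1-L_z)^{-1}.$$
Let $\mathcal Z$ be the space of observables that vanish whenever $\psi=0$ and leg 1 is a singleton. By the last part of Proposition 3, $S$ preserves observables, preserves $\mathcal Z$, and commutes with $Q_a$ for $a\ne1$. Both $Q_1$ and $W$ vanish on $\mathcal Z$, so $\mathcal TS=1$ on $\mathcal Z$. The operators $W$ and $(L_zZ-K)Q_1$ take values in $\mathcal Z$. Hence
$$F''=F-\mathcal T(1-Q_1)SF\in\mathcal Z,\qquad\mathcal T\big((1-Q_1)SF+SF''\big)=F.$$
The argument of $\mathcal T$ in the last formula has order $n$ and norm at most $C\|F\|$. ∎

## 3 The large $N$ saddle point

We now prove Proposition 3. Identify a measure on $\overline{\mathbb H}$ with its sweep onto $\mathbb R$, in which each point of $\mathbb H$ is replaced by its Poisson kernel. Sweeping does not change integrals of bounded holomorphic functions. It commutes with convolution and with the pushforward $\iota$ under $w\mapsto-1/w$. We let $\iota$ discard any mass at zero.

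Let $\tau_{d,z}$ be the law of $z-v$, and put
$$T_z(\sigma)=\iota\sum_d\hat x_d\,\tau_{d,z}*\sigma^{*(d-1)},\qquad k_z(\sigma)=\sum_{d\ge2}\hat x_d(d-1)\,\tau_{d,z}*\sigma^{*(d-2)}.$$
Split the law of $Y$ as $\alpha_z+\beta_z$, according to whether the tree is finite or infinite. Then
$$\beta_z=\Phi_z(\beta_z),\qquad\Phi_z(\beta)=T_z(\alpha_z+\beta)-T_z(\alpha_z).\tag{9}$$
Let $\phi(y)=\sum\hat x_dy^{d-1}$ and let $q<1$ be the extinction probability. The measure $k_z(\alpha_z)$ has mass $r_0=\phi'(q)<1$.

**Lemma 5.** *For almost every $\lambda$, the boundary law $\beta_\lambda$ belongs to $L^1(\mathbb R)$ and solves (9). Moreover $\alpha_z\to\alpha_\lambda$ weakly as $z\to\lambda$, and $\beta_z\to\beta_\lambda$ in $L^1$ as $z\to\lambda$ nontangentially.*

We use a theorem of Li [13, Theorem 1.5]. Suppose a probability measure on $SL_2(\mathbb R)$ has a finite moment $\mathbb E\|\gamma\|^b$ for some $b>0$, and its support generates a Zariski dense subgroup. Then its stationary measure $\nu$ on $\mathbb R\cup\{\infty\}$ satisfies
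$$|\widehat{\chi\nu}(\rho)|\le C_\chi(1+|\rho|)^{-\delta}\qquad\text{for all }\chi\in C_c^\infty(\mathbb R),$$
with $\delta>0$ independent of $\chi$. Bordiga, Cipolloni and Salvi [14] applied this theorem and a Sobolev bootstrap to find an absolutely continuous minorant of $\beta_\lambda$. We need absolute continuity of the whole measure.

*Proof.* By Fubini's theorem and the standard boundary properties of Stieltjes transforms, the following hold for almost every $\lambda$:

- $Y(\lambda+i0)$ is almost surely finite and nonzero, and it obeys (2);
- $\mathbb E|Y(\lambda+i0)|^{1/2}<\infty$;
- when the tree is finite, $\lambda$ is almost surely not one of its eigenvalues.

The last property gives the statement on $\alpha_z$.

By (2), $\mathbb P(\operatorname{Im}Y=0)$ is a fixed point of $\phi$, so it equals $q$ or 1. In the first case $\beta_\lambda$ is the sweep of a measure on $\mathbb H$, and so has a density. Consider the second case. Singling out the first child with an infinite subtree shows that $\beta_\lambda/(1-q)$ is stationary for $\gamma_w$, where $w$ is $\lambda-v$ plus the contributions of the other children. The moment condition holds with $b=1/2$.

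If $w$ is not constant, the generated group contains a nontrivial upper unipotent $\gamma_w^{-1}\gamma_{w'}$. Its conjugate by $\gamma_w$ is lower unipotent, so the group is Zariski dense.

If $w$ is constant, then $\beta_\lambda$ is a point mass, because a second infinite subtree occurs with positive probability. Suppose this happens for a set of $\lambda$ of positive measure. By boundary uniqueness, two independent infinite trees then have the same function $Y(z)$. The expansion $-1/Y=z-v-(d-1)/z+o(1/z)$ shows that there is only one degree $d\ge2$ and that its potential is constant. By our assumptions, $d\ge3$ and leaves occur. Compare a root whose subtrees are all infinite with a root where one of them is a leaf. This gives $Y=-1/(z-v')$ on infinite trees, contradicting the expansion. So Li's theorem applies for almost every $\lambda$ in the second case.

Let $\mathcal M_t$ be the closure, in total variation, of the finite measures lying in the Sobolev space $H^t(\mathbb R)$. It is preserved by convolution with finite measures. It is also preserved by $\iota$, as one sees using smooth cutoffs away from $0$ and $\infty$. Li's bound gives $\beta_\lambda*\mathcal M_t\subset\mathcal M_{t+\delta}$. Equation (9) has the form
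$$\beta_\lambda=\iota\big(k_\lambda(\alpha_\lambda)*\beta_\lambda\big)+\iota(\sigma*\beta_\lambda*\beta_\lambda)$$
with $\sigma$ a finite measure. If $\beta_\lambda\in\mathcal M_t$, its distance to $\mathcal M_{t+\delta}$ is therefore at most $r_0$ times itself, hence zero. Starting from $t=-1$, we reach $\beta_\lambda\in\mathcal M_0\subset L^1$.

Finally, harmonic functions of $Y(z)$ are harmonic in $z$, so $\beta_z$ is the Poisson integral of $\lambda\mapsto\beta_\lambda$. This function is bounded, takes values in the separable space $L^1$, and is measurable against continuous test functions. It is therefore Bochner measurable. Its Poisson integral converges nontangentially in norm at each Lebesgue point. ∎

For $h\in L^1(\mathbb R)$, let $\|h\|_*=\sup|\int fh|$, the supremum being over the unit ball of $H^\infty(\mathbb H)$. This seminorm is at most $\|h\|_1$, is invariant under $\iota$, and is submultiplicative under convolution. Define
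$$L_z(\beta)=\int\pi(\gamma_w)\,k_z(\alpha_z+\beta)(dw),\qquad U_z(\beta)=(1-L_z(0))^{-1}\big(L_z(\beta)-L_z(0)\big).$$
This is legitimate because $\|L_z(0)\|\le r_0$. Both operators are Lipschitz functions of the subprobability density $\beta$ with respect to $\|\cdot\|_*$. We have $L_z=L_z(\beta_z)$. With $U_z=U_z(\beta_z)$,
$$1-L_z=(1-L_z(0))(1-U_z).$$
All these operators lie in the Banach algebra $\mathcal B$ obtained as the closure of the operators $\pi(u)=\int\pi(\gamma)\,u(d\gamma)$, where $u$ is a finite complex measure on $SL_2(\mathbb R)$.

**Step 1: compactness.** If $g_2,g_3\in SL_2(\mathbb R)$ have nonzero $22$-entries, then
$$(w_1,w_2,w_3)\mapsto\gamma_{w_3}g_3\gamma_{w_2}g_2\gamma_{w_1}g_1\tag{10}$$
is a diffeomorphism from the complement of a plane onto an open subset of the group. To see this, remove the outer factors $\gamma_0$ and $g_1$, and call the remaining product $m$. Then $m_{21}$ is a nonconstant affine function of $w_2$, while $m_{11}/m_{21}-w_3$ and $m_{22}/m_{21}-w_1$ depend only on $w_2$.

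For $z\in\mathbb H$, every swept $w$ has a density. Taking all $g_j=1$ in (10), we conclude that $U_z^3=\pi(u)$ with $u\in L^1(SL_2(\mathbb R))$. By the Appendix, the operator
$$\mathcal K_z:\mathcal B\to\mathcal B,\qquad x\mapsto U_z^3\,x\,U_z^3$$
is a norm limit of finite rank operators.

Suppose that $x\mapsto bxb$ is compact and that $\zeta$ is a boundary point of the spectrum of $b$. Normalized resolvents of $b$ near $\zeta$ are approximate eigenvectors of this map, with eigenvalue $\zeta^2$. So the spectrum of $b$ has countable boundary, and hence equals its boundary. It follows that $U_z$ has countable spectrum, and that $1-U_z^3$ is invertible whenever $1-\mathcal K_z$ is.

By Runge's theorem, $(1-U_z)^{-1}$ is a limit of polynomials in $U_z$ whenever it exists. Undoing the sweeping gives the last assertion of Proposition 3.

**Step 2: large $\eta$.** Let $z\in\Sigma(h)$ with $h$ large. Before sweeping, $U_z^k$ is an integral of products of at least $k$ operators $\pi(\gamma_w)$ with $w=i\eta+O(1)$. The integrating measure is positive and has mass $K_0^k$, where $K_0=(K-r_0)/(1-r_0)>1$.

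A product of two or more factors attaches a path to leg 1. It depends on the path only through the $2\times2$ matrix $\Theta$ of the path's own resolvent entries at its two ends, and this dependence extends holomorphically to all $\Theta\in\mathcal S_2$. Uniformly in the length, $\Theta=(i/\eta)\mathbf 1+O(\eta^{-2})$. By Cauchy's estimate, all these products are within $O(1/\eta)$ of a single operator. Hence
$$U_z^2(U_z-K_0)\to0\qquad\text{as }\eta\to\infty.$$
Thus $(1-U_z)^{-1}$ is bounded on $\Sigma(h)$, and the spectrum of $U_z$ is close to $\{0,K_0\}$. Left and right multiplications commute, so the spectrum of $\mathcal K_z$ is close to $\{0,K_0^6\}$. By the analytic Fredholm theorem, $1-\mathcal K_z$ is invertible off a discrete subset of $\mathbb H$.

**Step 3: boundary values.** We claim that, for almost every $\lambda$,
$$U_z(\beta_\lambda)^3\to U_\lambda^3\quad\text{in norm, as }z\to\lambda\text{ in any manner}.\tag{11}$$
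Convolution with an $L^1$ function turns weak convergence of positive measures into $L^1$ convergence. So the density defining $L_z(\beta_\lambda)-L_z(0)$ converges in $L^1$, and we may replace it by its limit $\sigma$. Also $(1-L_z(0))^{-1}=\pi(u_z)$, with positive measures $u_z$ converging weakly to $u_\lambda$. The cube is then $\pi$ of the image under (10) of $\sigma^{\otimes3}$, integrated over $g_1,g_2,g_3$ against $u_z$.

Under $u_\lambda$, the matrix $g$ is a product of some number $j\ge0$ of matrices $\gamma_w$ built from finite trees. For fixed trees and potentials, $g_{22}$ is a rational function of $\lambda$, asymptotic to $\lambda^j$. So for almost every $\lambda$ it is nonzero $u_\lambda$-almost surely. At such points the image of $\sigma^{\otimes3}$ depends continuously in $L^1$ on $(g_1,g_2,g_3)$. This follows from Scheffé's lemma for continuous $\sigma$, and in general by approximation. Integrating proves (11).

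By (11) and Lemma 5, $\mathcal K_z\to\mathcal K_\lambda$ nontangentially in norm.

**Step 4: invertibility at almost every energy.** Choose a countable family of finite rank operators $B$ whose closure contains every $\mathcal K_z$. Keep those with $\|\mathcal K_z-B\|<1$ for some $z\in\mathbb H$. For each of them,
$$\det\big(1-B(1-\mathcal K_z+B)^{-1}\big)$$
is meromorphic on $\mathbb H$, and by Step 2 it is not identically zero. If $1-\mathcal K_\lambda$ is not invertible and $\|\mathcal K_\lambda-B\|<1$, this determinant has nontangential limit zero at $\lambda$. By the Lusin–Privalov uniqueness theorem, that happens only on a null set. The spectral argument of Step 1 now shows that $1-U_\lambda^3$ is invertible for almost every $\lambda$.

**Step 5: a full neighborhood.** Fix such a $\lambda$, for which Lemma 5 and (11) also hold, and put $h_z=\beta_z-\beta_\lambda$. By (11) there is $\delta>0$ such that $\|(1-L_z)^{-1}\|\le C$ whenever $|z-\lambda|\le\delta$ and $\|h_z\|_*\le\delta$. Expanding $\Phi_z(\beta_z-h_z)$ gives, as functionals on $H^\infty(\mathbb H)$,
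$$h_z\circ(1-L_z)=\Phi_z(\beta_\lambda)-\beta_\lambda+O(\|h_z\|_*^2).$$
Each term of $\Phi_z(\beta_\lambda)$ contains a factor $\beta_\lambda$, so $\Phi_z(\beta_\lambda)\to\beta_\lambda$ in $L^1$ as $z\to\lambda$. Therefore $\|h_z\|_*\le\delta$ implies
$$\|h_z\|_*\le C\|h_z\|_*^2+o(1).$$
Decrease $\delta$ so that $C\delta<1/2$. Then $\|h_z\|_*$ never equals $\delta$ on a small half-disc centered at $\lambda$. It is continuous there, and by Lemma 5 it is below $\delta$ somewhere. So it is below $\delta$ throughout, and $(1-L_z)^{-1}$ is bounded on the half-disc.

Let $\mathcal O$ be the union of the open diameters of these half-discs. To obtain $\Omega$, join a half-disc to $\Sigma(h)$ by a thin neighborhood of a path that avoids the discrete set of Step 2. This proves Proposition 3. ∎

## 4 Mixed-regular graphs

We need an a priori bound far from the real axis.

**Lemma 6.** *For every $\theta\in(0,1)$ there are $h,\epsilon>0$ such that $|\langle F\rangle_s|\le\theta^n\|F\|$ whenever $z\in\Sigma(h)$, $|s|\le\epsilon N$ and $F$ has order $n$.*

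*Proof.* Let $I$ be the set of active legs that share their vertex with no other active leg. Let $\hat\Gamma$ be the restriction of the resolvent to the distinct vertices carrying active legs. Let $\mathsf Y$ be a diagonal matrix of independent copies of $Y$. Let $\mathsf t$ be diagonal, with entries $t_a$ on $I$ and 1 elsewhere. Put
$$\hat\Gamma(t)=\mathsf Y+\mathsf t(\hat\Gamma-\mathsf Y)\mathsf t.\tag{12}$$
Both $\hat\Gamma$ and $\mathsf Y$ equal $(i/\eta)\mathbf 1+O(\eta^{-2})$ in operator norm. So for large $h$, the matrix $\hat\Gamma(t)$ has positive imaginary part on the polydisc $|t_a|\le\varrho:=2/\theta$.

Evaluate $F$ at the corresponding leg matrix and average over $\mathsf Y$. The result is holomorphic in $t$ and bounded by $\|F\|$. It vanishes when any $t_a=0$, because $Q_aF=0$. At $t=(1,\dots,1)$ it equals $F(\Gamma,\mathcal P)$. The Schwarz lemma gives $|F(\Gamma,\mathcal P)|\le\varrho^{-|I|}\|F\|$.

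Place the active legs one at a time. Each lands on an occupied vertex with conditional probability at most $C\epsilon$, and each such event removes at most two legs from $I$. Hence
$$\mathbb E\varrho^{-|I|}\le\varrho^{-n}(1+C\epsilon\varrho^2)^n\le\theta^n$$
for small $\epsilon$. ∎

We now prove Theorem 1 in model (A). By compactness it suffices to work near one point $\lambda_0\in\mathcal O$. Fix $\eta$ and $f$, and let the spectral parameter vary in $\Omega_\eta=\Omega\cap\{\operatorname{Im}z\ge\eta/2\}$.

**The expansion.** Let $o$ be a vertex of degree $d$, and let $f_d=\mathbb E[f(G_o)\mid d]$ be the tree value. Deleting $o$ gives
$$\mathbb Ef(G_{oo})-f_d=\frac{\omega_d}{\langle1\rangle_{s_0}}\,\langle F\rangle_{(s_0)_d}.$$
Here $\omega_d$ is the probability of having no loop at $o$. The observable $F$ is $f(G_{oo})-f_d$, expressed by (6), averaged over $v$ and multiplied by the distinctness indicator. It has norm at most 2 and no component of order zero.

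Give a term of order $n$ the weight $\theta^n\|F\|$. Lemma 4 replaces a nonconstant term by terms whose total weight is at most
$$C\theta+C\theta^{-C}|s|/N$$
times its own. Choose $\theta$, and then $\epsilon$, so that this factor is at most $1/2$ for $|s|\le\epsilon N$ and Lemma 6 applies.

Apply Lemma 4 to all nonconstant terms, for $\ell=\lfloor\epsilon'N\rfloor$ rounds. Here $\epsilon'>0$ is small enough that all states have $|s|\le\epsilon N$. Summing over $d$ with weights $x_d$, we obtain
$$\Delta_N(z,f)=P(z)+E(z).$$
The function $P$ collects the constant terms and $E$ collects the terms left after round $\ell$. Both are holomorphic.

Only small terms can be constant, so the constants created in round $j$ have total size at most $C2^{-j}j/N$. Since $|\Delta_N|\le2$, this bounds $E$ as well. On $\Sigma(h)$, Lemma 6 bounds each term of $E$ by its weight. Altogether,
$$|P|\le C/N\ \text{ and }\ |E|\le C\quad\text{on }\Omega_\eta,\qquad|E|\le C2^{-\ell}\quad\text{on }\Sigma(h).\tag{13}$$

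**The remainder.** Choose $\delta$ so that $\Omega$ contains the rectangle $|\operatorname{Re}z-\lambda_0|\le\delta$, $0<\operatorname{Im}z\le\delta$. Connect $\Sigma(h)$ to its top side by a finite chain of discs compactly contained in $\Omega$, and take $\eta_0$ below all of them. The three-circles theorem gives $|E|\le Ce^{-\kappa_1N}$ on the top side. The maximum principle on the part of the rectangle above height $\eta/2$ then gives
$$\log\frac{|E(x+iy)|}{C}\le-\frac{\kappa_1N}{\sinh(\pi/2)}\,\cos\frac{\pi(x-\lambda_0)}{2\delta}\,\sinh\frac{\pi(y-\eta/2)}{2\delta}.$$
For $y=\eta$ and $|x-\lambda_0|\le\delta/2$ this yields $|E|\le Ce^{-\kappa N\eta}$, which proves (4).

For (3), take $f(w)=w$. By linearity, $R_N-R=P+E$ on $\Omega$, with $|P|\le C/(N\operatorname{Im}z)$. The function
$$\frac{E}{(R_N+i)(R+i)}=\frac1{R+i}-\frac1{R_N+i}-\frac P{(R_N+i)(R+i)}$$
is bounded for $\operatorname{Im}z\ge1/N$ and exponentially small on $\Sigma(h)$. The same argument bounds it by $Ce^{-\kappa N\eta}$ for $\eta\ge2/N$. This proves (3), which is trivial for smaller $\eta$. We also record that
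$$|R_N-R|\le\frac C{N\operatorname{Im}z}\qquad\text{on }\Sigma(h)\text{ and on each compact subset of }\Omega.\tag{14}$$

**All orders.** The constants in $P$ that are reached through at least $k$ small steps have total size at most
$$C\sum_j\binom jk\Big(\frac{Cj}N\Big)^k2^{-(j-k)}\le C_kN^{-k}.$$
A raising step increases the order, and a small step lowers it by a bounded amount. So a constant reached through fewer than $k$ small steps appears within $O(k)$ rounds. Up to $O(N^{-k})$, the function $P$ is therefore a fixed finite sum of products of three factors: a bounded function of $(z,f)$, a bounded rational function of $N$, and a ratio $\langle1\rangle_s/\langle1\rangle_{s_0}$.

It remains to expand these ratios. Apply (7) to $F=1$ at one fixed $z\in\Sigma(h)$, and expand the nonconstant terms as above. Up to $O(N^{-k})$, the differences $\langle1\rangle_{s_d}-\langle1\rangle_s$ and $\langle1\rangle_{s^+}-\langle1\rangle_s$ become finite combinations of other $\langle1\rangle_{s'}$, with rational coefficients that are $O(1/N)$. Every state is connected to $s_0$ by these moves and their inverses. Substituting $k$ times expands each ratio in powers of $1/N$, with error $O(N^{-k})$. This proves (5). ∎

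## 5 Erdős–Rényi graphs

In model (B) the degrees are unbounded, but there are no degree constraints. We give the required changes.

**The saddle point.** Section 3 used bounded degrees only in Step 2. Now $|w-z|\le d/\eta$, and the products containing a factor with $d>\eta$ have total mass $o(1)$. So Step 2, and with it Proposition 3, remains valid.

**The relations.** Let $\langle\cdot\rangle_t$ be the expectation in $G(N-t,c/N)$. The legs are $n$ distinct vertices, all active, and there is no partition. Put $|s|=1+t+n$.

Delete either leg 1 or a vertex that is not a leg. Its $k$ neighbors among the non-legs become new legs. Let $B$ be the set of its neighbors among the other legs. Formula (6) holds with $\xi$ the indicator of all its neighbors. The resulting observable is killed by $Q_a$ for the remaining old legs outside $B$. Decompose it in the new legs and in $B$.

The terms with $B\ne\emptyset$ have relative weight at most
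$$C\theta^{-1}\big[(1+3c/(\theta N))^n-1\big]\le C_\theta|s|/N.$$
Telescoping the binomial convolution gives
$$\sum_k3^k\big|\mathbb P(k)-e^{-c}c^k/k!\big|\le C|s|/N.$$
So we may use Poisson weights in the components of orders $n-1$ and $n$, at the cost of further terms of relative weight $C_\theta|s|/N$. We count all of these as small. The components of higher order have total norm at most $\mathbb E3^k\|F\|\le C\|F\|$. The components of order $n-1$ now lie in one state and cancel. The two deletions give
$$\langle F\rangle_t\equiv\langle F\rangle_{t+1},\qquad\langle F\rangle_t\equiv\langle(1-Q_1)L_zF\rangle_{t+1}.$$
The inversion in Lemma 4 applies with $Z=1$ and $W=0$. Again each round at least halves the total weight. We choose the constants so that this holds for both $\theta$ and $2\theta$.

**The a priori bound.** Let $q_a$ be $Q_a$ without the average over its sample $Y_a$, so that $F=\mathbb E_Y\prod_a(1-q_a)F$. Fix a cutoff $D$ and inspect the legs in order. Accept leg $a$ if the root of its sample tree has at most $D$ children, $a$ has at most $D$ non-leg neighbors, and none of these is adjacent to a previously accepted leg. The conditional probability of rejection is at most $\delta=2c/D+c\epsilon D$.

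Let $I$ consist of the accepted legs that have no neighbor among the legs. They have disjoint neighborhoods of size at most $D$, so $\|A\xi\|\le\sqrt D\|\xi\|$ for $\xi$ supported on $I$. Use the interpolation (12), with $|t_a|\le\varrho$, and the identity $G=z^{-1}(AG-1)$. The block on $I$ is $(i/\eta)\mathbf 1+O_{D,\varrho}(\eta^{-2})$. For real $\xi$ supported on $I$ and real $\xi'$ supported on the other legs,
$$|\xi^T\mathsf tG\xi'|\le\varrho\sqrt D\,\eta^{-1}\|\xi\|\,\|G\xi'\|,\qquad\operatorname{Im}\xi'^TG\xi'=\eta\|G\xi'\|^2.$$
So the interpolated matrix has nonnegative imaginary part for large $\eta$. This remains true after applying any $q_a$ with $a\notin I$.

Bound each factor $1-q_a$ by 2 for $a\notin I$. For $a\in I$, it is the difference between $t_a=1$ and $t_a=0$, which Cauchy's formula bounds by $1/(\varrho-1)$. Each edge between legs removes at most two legs from $I$, and these edges are independent of the acceptances. Hence, for $n,t\le\epsilon N$,
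$$|\langle F\rangle_t|\le\Big[\frac{(1+2\varrho\delta)\,e^{4c\varrho^2\epsilon}}{\varrho-1}\Big]^n\|F\|.$$
Choosing $\varrho$, then $D$, and then $\epsilon$ and $h$, we recover Lemma 6.

**The iteration.** Start by deleting one vertex. The component of order zero is $\mathbb Ef(G_o)+O(1/N)$, and the others have bounded total weight. Perform $\lfloor\epsilon N/4\rfloor$ rounds, moving into $E$ any term whose order exceeds $\epsilon N/2$. Since $n\theta^n\le(2\theta)^n$, the constants still sum to $O(1/N)$.

On $\Sigma(h)$, the moved terms of order at most $\epsilon N$ contribute at most $2^{-\epsilon N/2}$ times their $2\theta$-weight, whose total is bounded. A term of higher order requires $k>\epsilon N/2$. The terms that can produce it have total norm at most $C\theta^{-\epsilon N}$, while $\mathbb E[3^k;\,k>\epsilon N/2]$ decays faster than any exponential in $N$. Thus (13) holds with $2^{-\ell}$ replaced by $e^{-\kappa_0N}$ for some $\kappa_0>0$. The estimates (3), (4) and (14) follow as before. ∎

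## 6 Eigenvalue counts

We prove Corollary 2. Fix $\lambda\in\mathcal O$ at which $R$ has a finite nontangential limit. This holds almost everywhere. Let $\mu_N$ be the mean spectral measure.

(a) Since $R(\lambda+i\eta)$ is bounded, (3) gives the claim for $\eta\ge C_1/N$ with $C_1$ large. For smaller $\eta$, use that $\eta|R_N(\lambda+i\eta)|$ is nondecreasing in $\eta$, which follows from $|R_N'|\le\operatorname{Im}R_N/\eta$.

(b) The first claim follows from $\mu_N([\lambda,\lambda+\eta])\le2\eta\operatorname{Im}R_N(\lambda+i\eta)$. For the second, (3) gives $R_N(\lambda+\eta\zeta)\to R(\lambda+i0)$ for every $\zeta\in\mathbb H$. Hence the rescaled measures $\eta^{-1}\mu_N(\lambda+\eta\,dx)$ converge vaguely to $p(\lambda)\,dx$.

(c) Integrate $R_N-R$ along a path in $\Omega$ from $i\infty$ to $\lambda+i/N$, vertical at both ends. Above height $N$ use the trivial bound $O(\eta^{-2})$. Below that height use (14), and then (a). This gives
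$$\int\log(x-\lambda-i/N)\,(\mu_N-\mu)(dx)=O(N^{-1}\log N).$$
We also have the elementary inequality
$$\Big|\pi\mathbf 1_{x\le0}+\operatorname{Im}\log(x-i\eta)+\frac{\eta x}{x^2+\eta^2}\Big|\le\frac{C\eta^2}{x^2+\eta^2}.$$
Apply it with $\eta=1/N$. Replacing the imaginary part of the logarithm by $-\pi\mathbf 1_{x\le\lambda}$ then costs at most $C(|R_N|+|R|)/N$, evaluated at $\lambda+i/N$. By (a) this is $O(1/N)$.

(d) Let $b$ be the density of the potential. It is nonnegative, $C^2$ and compactly supported, so $b'^2\le Cb$. Shifting $z$ is equivalent to shifting all potentials, whence
$$R_N'(z)=\frac1N\sum_j\mathbb E\Big[G_{jj}\sum_k\frac{b'(v_k)}{b(v_k)}\Big].$$
Write $G_{jj}=1/(v_j-w)$, with $w\in\mathbb H$ independent of $v_j$, and integrate over $v_j$ first. The Stieltjes transforms of $b$ and $b'$ are bounded. The other summands $b'(v_k)/b(v_k)$ are independent and centered, with bounded variance. So $|R_N'|\le C\sqrt N$ on $\mathbb H$. Now apply (a) at $\eta=N^{-3/4}$. ∎

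## 7 Conclusions

For the models considered here, the saddle point of [1] gives the mean eigenvalue density on every scale above the level spacing, at almost every energy. For adjacency matrices with maximal degree $D$, this density is positive almost everywhere on $[-2\sqrt{D-1},2\sqrt{D-1}]$, and in model (B) it is positive almost everywhere on $\mathbb R$ [14]. On these sets Corollary 2(b) is a true asymptotic equivalence.

Earlier finite-size results with a random limiting Green function include a logarithmic rate of convergence for the Anderson model on regular graphs [15], and a mobility edge at the level of fixed energy intervals [11]. We know of no published result in this setting that reaches the level spacing. The polynomial method [16] gives $1/N$ expansions for permutation models, but it loses several derivatives of the test function and so stops well short of that scale.

Several ingredients have precedents. Expansions obtained by inverting a linearized Schwinger–Dyson equation are standard for matrix models [17]. Acosta and Klein [18] applied the implicit function theorem to the supersymmetric equation on the Bethe lattice, for disorder close to Cauchy. Replacing a complex Green function by a real Cauchy variable is familiar from Miller and Derrida [19]. Lemma 5 builds on [13, 14], and the compact maps $x\mapsto bxb$ come from the theory of compact Banach algebras [20].

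The result has three limitations. It concerns averages, and says nothing about concentration for an individual graph on the finest scales. The exceptional set of energies is closed and null, but we do not identify it. Finally, unless the potential has a smooth density, we do not reach $\eta\ll1/N$, where the term $e^{-\kappa N\eta}$ is no longer small.

## Appendix: Finite rank approximation

We show that if $b=\pi(u)$ with $u\in L^1(SL_2(\mathbb R))$, then $x\mapsto bxb$ is a norm limit of finite rank operators on $\mathcal B$.

Use the coordinates
$$\zeta=\frac{y-i}{y+i},\qquad\chi=\frac\psi{y+i},\qquad\Xi=\Gamma'-\frac{\psi\psi^T}{y+i}\in\mathcal S_{n-1}.$$
The rotation $k_t=\left(\begin{smallmatrix}\cos t&\sin t\\-\sin t&\cos t\end{smallmatrix}\right)$ sends them to $(e^{2it}\zeta,e^{it}\chi,\Xi)$. A general $\gamma$ sends them to
$$\big(a_1(\zeta),\ a_2(\zeta)\chi,\ \Xi+a_3(\zeta)\chi\chi^T\big),$$
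where the $a_j$ are holomorphic on the unit disc and do not depend on $n$.

Let $\Pi_k=\frac1{2\pi}\int_0^{2\pi}e^{-ikt}\pi(k_t)\,dt$. It vanishes for $k<0$. For $k\ge0$, Taylor expansion at $\zeta=0$, $\chi=0$ gives
$$\Pi_kF=\sum_{2l+m=k}\zeta^lF_{l,m}(\chi,\Xi),$$
with $F_{l,m}$ a homogeneous polynomial of degree $m$ in $\chi$. Substitute the action of $\gamma$ and expand again. Then $\Pi_j\pi(\gamma)\Pi_kF$ is a linear combination of the finitely many expressions
$$\zeta^{l'}(\chi\chi^T\!\cdot\partial_\Xi)^{l''}F_{l,m},\qquad2l'+2l''+m=j,$$
with coefficients that depend on $\gamma$ but not on $F$ or $n$. Hence $\Pi_j\mathcal B\Pi_k$ is finite-dimensional.

Convolving $u$ on both sides with Fejér kernels of the rotation subgroup approximates $u$ in $L^1$. So $b$ is a norm limit of elements $a\in\sum_{j,k\le m}\Pi_j\mathcal B\Pi_k$, with $m$ depending on $a$. For each such $a$, the map $x\mapsto axa$ takes values in this finite-dimensional sum. ∎

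## References

[1] P. Akara-pipattana and O. Evnin, *Statistical field theory of random graphs with prescribed degrees*, arXiv:2410.11191.

[2] G. J. Rodgers and A. J. Bray, *Density of states of a sparse random matrix*, Phys. Rev. B 37 (1988) 3557.

[3] A. D. Mirlin and Y. V. Fyodorov, *Universality of level correlation function of sparse random matrices*, J. Phys. A 24 (1991) 2273.

[4] C. Bordenave and M. Lelarge, *Resolvent of large random graphs*, Random Struct. Alg. 37 (2010) 332.

[5] R. Bauerschmidt, J. Huang and H.-T. Yau, *Local Kesten–McKay law for random regular graphs*, Commun. Math. Phys. 369 (2019) 523.

[6] J. Huang and H.-T. Yau, *Spectrum of random d-regular graphs up to the edge*, Commun. Pure Appl. Math. 77 (2024) 1635.

[7] Y. He, J. Huang and X. Wang, *Bulk universality of random regular graphs*, arXiv:2610.08127.

[8] J. Henheik and A. Knowles, *Bernoulli flow for Erdős–Rényi graphs*, arXiv:2609.15566.

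[9] *Bulk universality for Erdős–Rényi graphs with diverging mean degree*, arXiv:2612.28928.

[10] J. Salez, *Every totally real algebraic integer is a tree eigenvalue*, J. Combin. Theory B 111 (2015) 249.

[11] S. Liu and P. Lopatto, *Mobility edge for the Anderson model on random regular graphs*, arXiv:2603.14230.

[12] B. Bollobás, *A probabilistic proof of an asymptotic formula for the number of labelled regular graphs*, Eur. J. Combin. 1 (1980) 311.

[13] J. Li, *Fourier decay, renewal theorem and spectral gaps for random walks on split semisimple Lie groups*, Ann. Sci. Éc. Norm. Supér. 55 (2022), arXiv:1811.06484.

[14] E. Bordiga, G. Cipolloni and M. Salvi, *Sharp threshold for the emergence of absolutely continuous spectrum in Galton–Watson trees*, arXiv:2612.26946.

[15] L. Geisinger, *Convergence of the density of states and delocalization of eigenvectors on random regular graphs*, J. Spectr. Theory 5 (2015) 783.

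[16] C.-F. Chen, J. Garza-Vargas, J. A. Tropp and R. van Handel, *A new approach to strong convergence*, arXiv:2405.16026.

[17] G. Borot and A. Guionnet, *Asymptotic expansion of β matrix models in the one-cut regime*, Commun. Math. Phys. 317 (2013) 447.

[18] V. Acosta and A. Klein, *Analyticity of the density of states in the Anderson model on the Bethe lattice*, J. Stat. Phys. 69 (1992) 277.

[19] J. Miller and B. Derrida, *Weak-disorder expansion for the Anderson model on a tree*, J. Stat. Phys. 75 (1994) 357.

[20] J. C. Alexander, *Compact Banach algebras*, Proc. London Math. Soc. 18 (1968) 1.
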